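# The Measurement Cost of Fourier Learning on Every Feature Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The performance of a configurable system can be measured only on its set $D$ of valid configurations. We study how the cost of learning a function with $t$ Fourier coefficients depends on $D$. Let $\rho_t(D)$ be the largest number of valid configurations covered by $t$ sets that are affinely independent over $\mathbb F_2$. For every $D$ with at least two elements, and the worst-case distribution on $D$, the number of samples needed for mean square error $\gamma\le 1/32$ is $\rho_t(D)/\gamma$, up to factors polylogarithmic in $t$ and $1/\gamma$. Running time is unrestricted. The lower bound rests on our main theorem: on any subset of the cube, a sum of $t$ random signed parities has entropy $\Omega(\rho_t(D)/\log^3 2t)$. Its proof uses the polynomial Freiman–Ruzsa theorem. For the uniform distribution on $D$ we prove upper and lower bounds with a gap in accuracy.**

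## I. Introduction

The features of a software system can rarely be chosen freely. One option requires another, and a setting with several values is encoded by mutually exclusive Boolean features. A *feature model* records these constraints and determines a set $D\subseteq\{0,1\}^n$ of valid configurations.

Zhang, Guo, Blais and Czarnecki [1] predict performance by estimating Fourier coefficients. For a function close to one with $t$ nonzero coefficients, their algorithm takes $O(t^2n/\gamma^2)$ uniform samples to reach error $\gamma$. It handles constraints by rescaling, so this bound does not depend on $D$. They describe the sample size as minimal up to a constant factor, but prove no lower bound.

We ask how far the sample size can be reduced for each individual $D$. The upper bound is a counting argument. The difficulty lies in the lower bound, because the characters on $D$ can satisfy many linear relations. On an affinely independent set, one signed character can match any pattern of signs, which suggests that $t$ characters can handle $t$ such sets. However, a character chosen for one set disturbs all the others. The usual remedy is to multiply characters by indicators of disjoint subcubes, but this spends $t$ coefficients on only $\sqrt t$ characters. We show that this quadratic loss is avoidable on every feature model.

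Our contributions are the following.

- **An entropy theorem.** On every $D$, the sum of $t$ random signed characters, taken modulo 3, has entropy between $\Omega(\rho_t(D)/\log^3 2t)$ and $O(\rho_t(D))$ (Theorem III.3).
- **Nearly optimal sample bounds for each feature model.** For the worst-case distribution on $D$ and $\gamma\le1/32$, the sample complexity lies between $\Omega(\rho_t(D)/(\gamma\log^5 2t))$ and $O(\rho_t(D)\log(1/\gamma)/\gamma)$ (Theorem IV.2).
- **Bounds for the uniform distribution on $D$.** Here the lower bound holds even for adaptively chosen measurements, but it requires a finer accuracy than the upper bound provides (Theorem IV.3).

Section II sets up the problem. Section III proves the entropy theorem, and Section IV derives the sample bounds. Sections V and VI give examples and limitations, and Section VII discusses earlier work.

## II. Problem Formalization

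Logarithms and entropies are in base 2, and $\ell:=\log 2t$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Sparse Functions on a Feature Model

The characters are $\chi_z(x)=(-1)^{z\cdot x}$ for $z\in\{0,1\}^n$, and the *signed characters* are the functions $\pm\chi_z$. A function is *$t$-sparse* on a set if it agrees there with a real linear combination of at most $t$ characters.

For $F\subseteq\{0,1\}^n$, let $\operatorname{rk}F$ be the dimension over $\mathbb F_2$ of the span of $\{(1,x):x\in F\}$. We call $F$ *independent* if $\operatorname{rk}F=|F|$. The restrictions of the signed characters to $F$ form a group of order $2^{\operatorname{rk}F}$.

The *$t$-fold rank* $\rho_t(D)$ is the largest size of a union of $t$ independent subsets of $D$. It is nondecreasing and subadditive in $t$. The matroid union theorem [9, Ch. 42] states that

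$$\rho_t(D)=\min_{F\subseteq D}\big(|D\setminus F|+t\operatorname{rk}F\big).\tag{1}$$

### B. The Learning Problem

Assume $|D|\ge2$. As in [1], a performance function is normalized to $f:D\to[-1,1]$ and is measured exactly. For a distribution $\mu$ on $D$, put

$$\operatorname{dist}(f,h)=\mathbb E_{x\sim\mu}\,(f(x)-h(x))^2 .$$

Let $d_t(f)$ be the infimum of $\operatorname{dist}(f,g)$ over $t$-sparse $g$.

Define $m(D,t,\gamma)$ as the least $m$ with the following property. For every $\mu$ there is an algorithm which, given any $f$ at $m$ independent draws from $\mu$, outputs with probability at least $2/3$ a function $h$ satisfying

$$\operatorname{dist}(f,h)\le\tfrac43\,d_t(f)+\gamma.\tag{2}$$

The factor $4/3$ is the one used in [1]. The algorithm may know $D$, $t$ and $\mu$, and its running time is unrestricted.

We write $\operatorname{clip}(g)$ for $g$ truncated to $[-1,1]$, and $\mathcal C_t$ for the class of clipped $t$-sparse functions.

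## III. The Entropy of a Sum of Characters

### A. Overview

Add $s$ independent uniformly random signed characters, restrict the sum to $F$, and reduce it modulo 3. This gives a random vector $S_s(F)\in\mathbb F_3^F$, whose entropy we denote by $H_s(F)$. It is nondecreasing in $s$ and in $F$, it is subadditive in $s$, and $H_1(F)=\operatorname{rk}F$.

We want to show that $H_s$ grows almost linearly in $s$. The argument has three parts.

1. We pass to a subset $F$ on which no small subspace accounts for much of the entropy (Step 1).
2. We show that a failure of linear growth produces conditional distributions close to cosets of subspaces. On $F$, independent copies of these must themselves have a sum of large entropy (Steps 2–4).
3. We relate the rank of $F$ to $\rho_t(D)$ (Step 5).

### B. Two Inverse Theorems

All random variables take finitely many values. For $X,Y$ in a vector space over $\mathbb F_3$, with independent copies $X',Y'$, the Ruzsa distance is

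$$d[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y).$$

We write $U_V$ for a uniform element of a subspace $V$.

**Theorem III.1** (Polynomial Freiman–Ruzsa theorem [3, Theorem 1.3])**.** *There is an absolute constant $C_0$ such that for all such $X,Y$, some subspace $V$ satisfies $d[X;U_V]\le C_0\,d[X;Y]$.*

We have $d[X;U_V]=H(X\bmod V)+\frac12(\log|V|-H(X))$, and also $d[X;U_V]\ge\frac12\big|H(X)-\log|V|\big|$. The subspace in the theorem therefore satisfies

$$H(X\bmod V)\le2C_0\,d[X;Y],\qquad \log|V|\le H(X)+2C_0\,d[X;Y].\tag{3}$$

**Theorem III.2** (Entropic Balog–Szemerédi–Gowers lemma [2, Lemma A.2])**.** *For jointly distributed $X,Y$ and $Z=X+Y$,*

$$\mathbb E_{z\sim Z}\,d[(X\mid Z=z);(Y\mid Z=z)]\le3I(X;Y)+2H(Z)-H(X)-H(Y).$$

### C. Growth Analysis

In Steps 1–4, fix a nonempty set $D_0$ and an integer $k$ such that

$$\operatorname{rk}D_0-\operatorname{rk}(D_0\setminus E)\le|E|/k\quad\text{for all }E\subseteq D_0.\tag{4}$$

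Fix also $J\ge1$ and $T=3^J$ with $2JT\le k$, and put $\mathcal S=\{6\cdot3^j:0\le j<J\}$.

**Step 1: A subset on which small subspaces carry little entropy.** Choose $F\subseteq D_0$ minimizing

$$\Psi(F)=|D_0\setminus F|+\sum_{s\in\mathcal S}\frac Ts\,H_s(F).$$

Then $|D_0\setminus F|\le\Psi(D_0)\le JT\operatorname{rk}D_0$, so (4) gives

$$\operatorname{rk}F\ge\tfrac12\operatorname{rk}D_0.\tag{5}$$

For $E\subseteq F$ we have $\Psi(F)\le\Psi(F\setminus E)$. Each difference $H_s(F)-H_s(F\setminus E)$ is nonnegative, so

$$H_s(F)\le H_s(F\setminus E)+\frac sT|E|\qquad(s\in\mathcal S).\tag{6}$$

We now extend (6) from sets of coordinates to arbitrary subspaces. Write $S_s=S_s(F)$, fix $s\in\mathcal S$, and for subspaces $U\le\mathbb F_3^F$ put

$$\phi(U)=H(S_s\bmod U)+\frac sT\dim U.$$

The residues modulo $U$ and $U'$ together determine the residue modulo $U\cap U'$, and each alone determines the residue modulo $U+U'$. Submodularity of entropy gives

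$$\phi(U+U')+\phi(U\cap U')\le\phi(U)+\phi(U').$$

Hence the sum $U^*$ of all minimizers of $\phi$ is itself a minimizer.

Pointwise multiplication by a character is a linear automorphism preserving the law of $S_s$. It therefore permutes the minimizers and preserves $U^*$. The indicator of a point $x$ equals $2^{-n}\sum_z\chi_z(x)\chi_z$, an identity valid over $\mathbb F_3$. So $U^*$ is closed under multiplication by point indicators, and it consists of all vectors supported on some $E\subseteq F$.

By (6), $\phi(U^*)\ge H(S_s)$. Thus, for every subspace $U$ and every $s\in\mathcal S$,

$$H(S_s\mid S_s\bmod U)\le\frac sT\dim U.\tag{7}$$

Put $a=H_T(F)/T$. Our goal is to show that $a=\Omega(\operatorname{rk}F/J)$.

**Step 2: Distributions close to cosets have little entropy.** Let $s=6\cdot3^j$ for any $j\ge0$, and let $Z$ have the law of $S_s$. Let $Y$ be jointly distributed with $Z$, and let $V$ be a subspace determined by $Y$. Suppose that

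$$H(Z\bmod V\mid Y)\le\delta,\qquad\mathbb E\log|V|\le H(Z\mid Y)+\delta.$$

We claim that

$$H(Z\mid Y)\le3\delta+8sa.\tag{8}$$

If $s>T/2$, then $H(Z)\le\lceil s/T\rceil H_T(F)\le3sa$, and we are done.

Otherwise $s\in\mathcal S$. Put $\hat Y=(Y,Z\bmod V)$ and $\theta=H(Z\mid\hat Y)$. Then $H(Z\mid Y)\le\theta+\delta$ and $\mathbb E\dim V\le\theta+2\delta$.

Take $K=\lfloor T/2s\rfloor\ge T/4s$ independent copies $(Z_i,\hat Y_i,V_i)$, and write

$$\mathbf Y=(\hat Y_1,\dots,\hat Y_K),\qquad\Sigma_i=Z_1+\dots+Z_i,\qquad U_i=V_1+\dots+V_i.$$

The residue of $\Sigma_{i-1}$ modulo $U_{i-1}$ is determined by $\mathbf Y$. Consequently

$$\begin{aligned}H(\Sigma_i\mid\mathbf Y)&=H(Z_i\bmod U_{i-1}\mid\mathbf Y)+H(\Sigma_i\mid Z_i\bmod U_{i-1},\mathbf Y)\\&\ge H(Z_i\bmod U_{i-1}\mid\mathbf Y)+H(\Sigma_{i-1}\mid\mathbf Y),\end{aligned}$$

where the inequality comes from conditioning on all of $Z_i$. Since $U_{i-1}$ is independent of $Z_i$, (7) gives

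$$\begin{aligned}H(Z_i\bmod U_{i-1}\mid\mathbf Y)&\ge\theta-H(Z_i\mid Z_i\bmod U_{i-1},\,U_{i-1})\\&\ge\theta-\frac{sK}T(\theta+2\delta)\ \ge\ \frac\theta2-\delta.\end{aligned}$$

Summing over $i$ yields $H_T(F)\ge H(\Sigma_K)\ge K(\theta/2-\delta)$. Hence $\theta\le2\delta+8sa$, which proves (8).

**Step 3: Lost entropy is passed on and amplified.** A *source of size $s$*, where $s$ is a power of 3, is a jointly distributed pair $A=(X,W)$ in which $X$ has the law of $S_s$. The side information $W$ is arbitrary. For independent copies $(X_i,W_i)$, define

$$u_r(A)=H(X_1+\dots+X_r\mid W_1,\dots,W_r),\qquad\sigma(A)=3u_1(A)-u_3(A).$$

Thus $\sigma(A)$ is the entropy lost by adding three copies, and $0\le\sigma(A)\le2u_1(A)$.

From $A$ we form three sources, of sizes $3s$, $s$ and $s$:

$$\begin{aligned}A^+&=\big(X_1+X_2+X_3,\ (W_1,W_2,W_3)\big),\\A'&=\big(X_1,\ (X_1+X_2+X_3,W_1,W_2,W_3)\big),\\A''&=\big(X_1,\ (X_1+X_2,W_1,W_2)\big).\end{aligned}$$

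The chain rule for $(X_1,X_2,X_3)$, given their sum and the side information, shows that

$$u_1(A')+u_1(A'')=\sigma(A).\tag{9}$$

We next use the array construction of [3, Sections 4–5]. Take nine independent copies $(X_{ij},W_{ij})$ indexed by $i,j\in\mathbb F_3$, and let $\mathbf W$ collect the $W_{ij}$. Let $P=(P_0,P_1,P_2)$ be the row sums, $Q=(Q_0,Q_1,Q_2)$ the column sums, and $\Sigma$ the total. We bound

$$I:=I(P;Q\mid\Sigma,\mathbf W)=H(Q\mid\Sigma,\mathbf W)-H(Q\mid P,\mathbf W)$$

from both sides.

*Upper bound on $I$.* The first term is $3u_3(A)-u_9(A)=\sigma(A^+)$. For the second, the chain rule and (9) give

$$\begin{aligned}H(Q\mid P,\mathbf W)&\ge H(Q_0\mid P,\mathbf W)+H(Q_1\mid P,X_{00},X_{10},X_{20},\mathbf W)\\&=u_3(A')+u_3(A'')\\&=3\sigma(A)-\sigma(A')-\sigma(A'').\end{aligned}$$

Therefore

$$I\le\sigma(A^+)+\sigma(A')+\sigma(A'')-3\sigma(A).\tag{10}$$

*Lower bound on $I$.* Put

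$$Z_1=\sum_{i,j} iX_{ij}=P_1-P_2,\qquad Z_2=\sum_{i,j} jX_{ij}=Q_1-Q_2,\qquad Z_3=Z_1+Z_2.$$

Then $I(Z_1;Z_2\mid\Sigma,\mathbf W)\le I$. Linear relabellings of the index set $\mathbb F_3^2$ show that $Z_1,Z_2,Z_3$ have the same entropy given $(\Sigma,\mathbf W)$.

To bound this entropy, set $u_0(A)=0$ and consider the increments

$$b_r=u_r(A)-u_{r-1}(A)=I(X_1;X_1+\dots+X_r\mid W_1,\dots,W_r).$$

They are nonincreasing by data processing. Since $P_1+P_2$ and $P_1-P_2$ determine $(P_1,P_2)$,

$$\begin{aligned}H(Z_1\mid\Sigma,\mathbf W)&\ge H(P_1-P_2\mid P_0,P_1+P_2,\mathbf W)\\&=2u_3(A)-u_6(A)\ \ge\ b_1-b_3\ \ge\ \tfrac12\sigma(A).\end{aligned}$$

The last inequality uses $\sigma(A)=2b_1-b_2-b_3$. With $Y=(Z_3,\Sigma,\mathbf W)$, it follows that

$$H(Z_1\mid Y)=H(Z_1,Z_2\mid\Sigma,\mathbf W)-H(Z_3\mid\Sigma,\mathbf W)\ge\tfrac12\sigma(A)-I.$$

Apply Theorem III.2 to $Z_1,Z_2$ for each value of $(\Sigma,\mathbf W)$, and average. The three entropy terms cancel, leaving

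$$\mathbb E_{y\sim Y}\,d[(Z_1\mid Y=y);(Z_2\mid Y=y)]\le3I.$$

Choose a subspace for each $y$ by (3). The law of $S_{3s}$ is invariant under negation, so $Z_1$ has the law of $S_{6s}$. Step 2 therefore applies with $\delta=6C_0I$, and gives

$$\tfrac12\sigma(A)-I\le18C_0I+48sa.$$

With $\kappa=1/(6+108C_0)$, this implies $I\ge3\kappa\sigma(A)-48sa$. Combining it with (10), every source satisfies

$$3(1+\kappa)\,\sigma(A)\le\sigma(A^+)+\sigma(A')+\sigma(A'')+48sa.\tag{11}$$

**Step 4: Every source loses little entropy.** Let $e(A)$ and $\tau(A)$ be $u_1(A)$ and $\sigma(A)$ divided by the size of $A$. Abbreviating $e(A^+)$ to $e^+$, and so on, (9) and (11) become

$$e'+e''=\tau,\qquad e=e^++\frac{e'+e''}3,\qquad(1+\kappa)\tau\le\tau^++\frac{\tau'+\tau''}3+16a.$$

For $\lambda\ge0$, let $G(\lambda)$ be the supremum of $\tau(A)-\lambda e(A)$ over sources of all sizes. It is nonincreasing. It is nonnegative, since one may take $W=X$. Because $\tau\le2e\le2\operatorname{rk}F$, it is finite and vanishes for $\lambda\ge2$.

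Put $\lambda^*=(1+\kappa/2)\lambda$. The three relations above give

$$\begin{aligned}\Big(1+\frac\kappa2\Big)(\tau-\lambda e)&\le(\tau^+-\lambda^*e^+)+\frac13\sum_{B\in\{A',A''\}}\Big(\tau(B)-\Big(\lambda^*+\frac{3\kappa}2\Big)e(B)\Big)+16a\\&\le G(\lambda)+G(\lambda+\kappa)+16a.\end{aligned}$$

Taking the supremum over $A$,

$$\frac\kappa2\,G(\lambda)\le G(\lambda+\kappa)+16a.$$

After $\lceil2/\kappa\rceil$ applications we obtain $G(0)\le Ca$.

Now use the source of size $3^j$ with no side information. It gives

$$\frac{H_{3^j}(F)}{3^j}-\frac{H_{3^{j+1}}(F)}{3^{j+1}}\le Ca.$$

Summing over $0\le j<J$ shows that $\operatorname{rk}F\le(1+CJ)a$. By (5),

$$H_T(D_0)\ge H_T(F)\ge\frac{c\,T\operatorname{rk}D_0}J.\tag{12}$$

**Step 5: Choosing $D_0$.** Let $D$ be any nonempty set. For each power of two $k\le t$, let $D_k$ attain the minimum in (1) for $\rho_k(D)$. We may take $D_1=D$.

Comparing $D_k$ with $D_k\setminus E$ in (1) shows that $D_k$ satisfies (4). Using $D_k$ as a candidate for $\rho_{2k}(D)$ shows that

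$$\rho_{2k}(D)\le\rho_k(D)+k\operatorname{rk}D_k.$$

Summing over $k$, and recalling that $\rho_1(D)=\operatorname{rk}D_1$, we find a $k\le t$ with

$$k\operatorname{rk}D_k\ge\frac{\rho_t(D)}{2\ell}.$$

If $k<6$, then $H_t(D)\ge\operatorname{rk}D\ge\rho_t(D)/(12\ell)$. Otherwise take the largest $J$ with $2J\,3^J\le k$. Then $1\le J\le\ell$ and $k/(12J)\le T\le t$. Applying (12) to $D_0=D_k$ gives $H_t(D)\ge c\,k\operatorname{rk}D_k/\ell^2$.

In the other direction, $H_t(D)\le t\operatorname{rk}F+|D\setminus F|\log3$ for every $F\subseteq D$. We have proved the following.

**Theorem III.3.** *For every nonempty $D\subseteq\{0,1\}^n$ and every $t\ge1$,*

$$\frac{c\,\rho_t(D)}{\log^3 2t}\le H_t(D)\le\rho_t(D)\log3.$$

*In particular, sums of $t$ signed characters give at least $2^{c\rho_t(D)/\log^3 2t}$ distinct integer-valued functions on $D$.*

## IV. Sample Complexity

For $t\ge2$, put $t_0=\lfloor t/2\rfloor$. Subadditivity gives $\rho_{t_0}(D)\ge\rho_t(D)/3$.

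### A. Configurations with Unconstrained Signs

We first turn the entropy bound into a set of configurations on which sparse functions can take any signs, with a constant margin.

Say that a family of functions *shatters* a set $X$ if there are values $\alpha_x<\beta_x$ for $x\in X$ such that the family realizes every choice of one value per point. The generalized Sauer lemma [10] applies to a family on $M$ points with $q$ possible values that shatters no set larger than $v$. It states that the family has at most $\sum_{i\le v}\binom Mi\binom q2^i$ members.

Let $t\ge2$, and let $D'\subseteq D$ be a union of $t_0$ independent sets with $|D'|=M=\rho_{t_0}(D)$. Then $\rho_{t_0}(D')=M$. Consider the integer sums of $t_0$ signed characters on $D'$, which have $t_0+1\le t$ possible values. If $v$ is the size of a largest shattered set, Theorem III.3 and the lemma give

$$cM/\ell^3\le v\log(eMt^2/v).$$

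Hence $v\ge cM/\ell^4$.

The gaps $\beta_x-\alpha_x$ lie in $[2,t]$. So on some subset $X$ of at least $v/\ell$ points, they all lie in one interval $[\Delta,2\Delta)$. Given signs on $X$, choose a sum $g$ equal to $\beta_x$ at the positive points and $\alpha_x$ at the negative points. Choose $g'$ in the opposite way. Then $(g-g')/(2\Delta)$ is $t$-sparse and has the prescribed signs, with magnitudes $(\beta_x-\alpha_x)/(2\Delta)\in[\frac12,1]$.

On an independent set, a single signed character realizes any signs. This covers $t=1$, and it shows that any two points of $D$ will always do.

**Theorem IV.1.** *Let $|D|\ge2$ and $t\ge1$. There are a set $X\subseteq D$ with $|X|\ge\max\{2,\,c\rho_t(D)/\log^5 2t\}$ and weights $w_x\in[\frac12,1]$ such that all $2^{|X|}$ functions $x\mapsto\pm w_x$ are $t$-sparse on $X$.*

### B. Arbitrary Distributions

Let $0<\gamma\le1/32$ and write $\rho=\rho_t(D)$.

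*Lower bound.* We use the distribution of [12]. Take $X$ from Theorem IV.1 and write $|X|=N+1$. Let $\mu$ put mass $1-32\gamma$ on one point of $X$ and mass $32\gamma/N$ on each of the others. Let $f(x)=\pm w_x$ on $X$ with independent uniform signs, and let $f=0$ elsewhere. Then $d_t(f)=0$.

Suppose $m\le N/(640\gamma)$. By Markov's inequality, with probability at least $0.9$, at least half of the $N$ other points are never drawn. Their signs are independent of the output $h$. So with conditional probability at least $1/2$, the sign of $h$ is wrong on at least half of them, counting $0$ as positive.

Each such point has squared error at least $1/4$. Thus $\operatorname{dist}(f,h)\ge2\gamma$ with probability at least $0.45$, and the algorithm fails the requirement (2) for some $f$.

*Upper bound.* Let $F$ attain (1). There are at most $2^{t\operatorname{rk}F}$ ways to choose the restrictions of $t$ characters to $F$. Leaving the values outside $F$ free, we see that the $t$-sparse functions lie in a union of at most $2^\rho$ linear spaces, each of dimension at most $\rho$.

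A clipped linear space of dimension $p$ has pseudo-dimension at most $p$. Haussler [11] shows that a $[0,1]$-valued class of pseudo-dimension $p$ has an $L^1(\mu)$ cover of radius $\xi$ and size at most $e(p+1)(2e/\xi)^p$. Hence there is a set $\mathcal N$ of functions into $[-1,1]$, with $\log|\mathcal N|=O(\rho\log(1/\gamma))$, such that every member of $\mathcal C_t$ is within $\operatorname{dist}$ at most $\gamma/100$ of $\mathcal N$.

Clipping does not increase the distance to $f$. So some $h^*\in\mathcal N$ satisfies

$$\operatorname{dist}(f,h^*)\le\big(\sqrt{d_t(f)}+\sqrt\gamma/10\big)^2\le1.1\,d_t(f)+0.11\gamma.$$

Draw $C\log(2|\mathcal N|)/\gamma$ samples. Squared errors lie in $[0,4]$. By Bernstein's inequality and a union bound, with probability at least $2/3$, every $h\in\mathcal N$ has empirical error within $0.01(\operatorname{dist}(f,h)+\gamma)$ of its true error. The empirical minimizer then satisfies

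$$\operatorname{dist}(f,h)\le1.13\,d_t(f)+0.14\gamma,\tag{13}$$

which implies (2).

**Theorem IV.2.** *For every $D$ with $|D|\ge2$, every $t\ge1$ and every $0<\gamma\le1/32$,*

$$\frac{c\,\rho_t(D)}{\gamma\log^5 2t}\le m(D,t,\gamma)\le\frac{C\,\rho_t(D)\log(1/\gamma)}\gamma.$$

*The lower bound holds even if only targets with $d_t(f)=0$ must be learned.*

### C. The Uniform Distribution

Now let $\mu$ be uniform on $D$, as in [1], and let $t\ge2$ and $0<\varepsilon\le1/2$. A small part of $D$ can be ignored. We therefore define $r_\varepsilon$ as the least rank of a subset containing at least $(1-\varepsilon)|D|$ points of $D$.

**Step 1: Upper bound.** Fix a subset attaining $r_\varepsilon$. Repeat the argument for (13) with functions that are $t$-sparse on this subset and zero elsewhere. They lie in at most $2^{tr_\varepsilon}$ spaces of dimension at most $t$, and their distance from $f$ is at most $d_t(f)+\varepsilon$. So $O(tr_\varepsilon\log(1/\varepsilon)/\varepsilon)$ samples give error at most $\frac43d_t(f)+2\varepsilon$.

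Alternatively, after $\lceil|D|\ln(3/\varepsilon)\rceil$ samples, at most an $\varepsilon$ fraction of $D$ is unseen with probability at least $2/3$. Predicting zero at the unseen points gives error at most $\varepsilon$.

**Step 2: A large separated family.** Put

$$K=\min\{t_0r_\varepsilon,\lceil\varepsilon|D|/2\rceil\},\qquad N=\lceil4K/\varepsilon\rceil.$$

Draw uniform points of $D$ one at a time, and use them to grow $t_0$ disjoint independent sets. While their total size is below $K$, one of them has fewer than $r_\varepsilon$ points. Its affine span then misses more than $\varepsilon|D|$ points, and fewer than $\varepsilon|D|/2$ points have been used. So each draw can be added with probability at least $\varepsilon/2$. By Markov's inequality, the first $N$ draws satisfy $\rho_{t_0}(\{x_1,\dots,x_N\})\ge K$ with probability at least $1/2$.

Let $\eta=c_1\varepsilon/\log^4(2t/\varepsilon)$, where $c_1$ is a small constant. Among the integer sums of $t_0$ signed characters, choose a maximal family $\mathcal G_0$ whose members pairwise differ on more than an $\eta$ fraction of $D$.

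Let $g$ be a sum of $t_0$ independent uniform signed characters, independent of the $x_i$. By maximality, some $\hat g\in\mathcal G_0$, chosen as a function of $g$, differs from $g$ on at most an $\eta$ fraction. Each residue $g(x_i)-\hat g(x_i)\bmod3$ is nonzero with probability at most $\eta$, so its entropy is at most $3\eta\log(1/\eta)$. Theorem III.3 now gives

$$\frac{cK}{\ell^3}\le H\big((g(x_i)\bmod3)_{i\le N}\mid x_1,\dots,x_N\big)\le\log|\mathcal G_0|+3N\eta\log(1/\eta).$$

For small enough $c_1$, the last term is at most half of the left side. Therefore

$$\log|\mathcal G_0|\ge cK/\ell^3.\tag{14}$$

**Step 3: A learner shrinks the family.** Put $J=\lceil\sqrt\ell\,\rceil$, $B=2^J$ and $\Delta_j=t/B^j$. Suppose that an algorithm learns every member of $\mathcal C_t$ to error $\gamma\le\eta/(4\cdot8^J)$ from $m$ adaptively chosen measurements. We have $m\ge1$, since both constants $\pm1$ must be learned.

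We construct nonempty families $\mathcal G_0\supseteq\dots\supseteq\mathcal G_J$ such that any two members of $\mathcal G_j$ differ by more than $\Delta_j$ on at most an $\eta_j$ fraction of $D$. We may start with $\eta_0=0$.

Fix $g_0\in\mathcal G_j$. For $g\in\mathcal G_j$, consider the target

$$f_g=\operatorname{clip}\big((g-g_0)/\Delta_j\big)\in\mathcal C_t.$$

All these targets take values in one set of at most $t+1$ numbers. Fix the algorithm's random choices so that it succeeds for at least $2/3$ of the $g\in\mathcal G_j$. It then has at most $(t+1)^m$ possible outputs on these targets. Let $\mathcal G_{j+1}$ be a largest set of successful $g$ with a common output, so that

$$|\mathcal G_{j+1}|\ge\tfrac23(t+1)^{-m}|\mathcal G_j|.$$

For $g,g'\in\mathcal G_{j+1}$ we have $\operatorname{dist}(f_g,f_{g'})\le4\gamma$. Thus $|f_g-f_{g'}|>1/B$ on at most a $4\gamma B^2$ fraction of $D$. Clipping affects each of the two targets on at most an $\eta_j$ fraction. Everywhere else, $|g-g'|\le\Delta_{j+1}$. We may therefore take $\eta_{j+1}=2\eta_j+4\gamma B^2$.

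At the end, $\Delta_J<1$ and $\eta_J\le4\gamma\,8^J\le\eta$. The functions are integer-valued, so the separation of $\mathcal G_0$ forces $|\mathcal G_J|=1$. Hence $\log|\mathcal G_0|\le J(m\ell+1)$, and (14) gives $m\ge cK/\ell^5$.

Clipping can be avoided at a finer accuracy. The functions $g/t_0$ for $g\in\mathcal G_0$ are $t$-sparse, are bounded by 1, and have pairwise distance more than $16\eta/t^2$. An output with error at most $\eta/t^2$ therefore identifies $g$, and the same count gives $\frac23|\mathcal G_0|\le(t+1)^m$.

**Theorem IV.3.** *Let $\mu$ be uniform on $D$, let $t\ge2$ and $0<\varepsilon\le1/2$, and put $\eta=c_1\varepsilon/\log^4(2t/\varepsilon)$. With required success probability $2/3$:*

1. *For every $f:D\to[-1,1]$, error $\frac43d_t(f)+2\varepsilon$ is achievable from $O\big(\min\{\varepsilon|D|,\,tr_\varepsilon\}\cdot\varepsilon^{-1}\log(1/\varepsilon)\big)$ random samples.*
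2. *Learning $\mathcal C_t$ to error $\eta/8^{2+\sqrt{\log2t}}$ requires $\Omega\big(\min\{\varepsilon|D|,\,tr_\varepsilon\}/\log^5 2t\big)$ measurements, even if they are chosen adaptively.*
3. *The same lower bound holds for learning $t$-sparse functions with values in $[-1,1]$ to error $\eta/t^2$.*

## V. Evaluation

### A. Example Feature Models

The expression minimized in (1) is submodular in $F$, so it has a largest minimizer. This minimizer is preserved by every affine symmetry of $D$. If these symmetries act transitively, it is either empty or all of $D$, and

$$\rho_t(D)=\min\{|D|,\ t\operatorname{rk}D\}.$$

This gives the first two rows of Table I. In the third row, each added configuration is independent of all the other points and contributes exactly 1.

TABLE I. THE $t$-FOLD RANK OF THREE FEATURE MODELS

| Valid configurations | $\rho_t(D)$ |
|---|---|
| All of $\{0,1\}^n$ | $\min\{2^n,\ t(n+1)\}$ |
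| $k$ settings, each encoded by $q$ features of which exactly one is on | $\min\{q^k,\ t(k(q-1)+1)\}$ |
| Any combination of $b$ core features, or one of the other $n-b$ features alone | $\min\{2^b,\ t(b+1)\}+n-b$ |

The third model shows that size and rank do not determine the cost. If $b=\lceil\log tn\rceil\le n$, then both $|D|$ and $t\operatorname{rk}D$ are at least $tn$. Yet $\rho_t(D)=O(n+t\log tn)$.

### B. Tightness

Some logarithmic loss in Theorem III.3 is necessary. On the full cube with $t=\lceil2^n/n\rceil$, we have $\rho_t=2^n$. The number of multisets of $t$ signed characters is at most $(e(2n+1))^t$. Hence

$$H_t=O\big(\rho_t\log\log t/\log t\big).$$

## VI. Discussion

### A. Comparative Analysis

Since $\rho_t(D)\le t(n+1)$, the bound $O(t^2n/\gamma^2)$ of [1] can always be replaced by $O(tn\log(1/\gamma)/\gamma)$. Constraints can reduce it much further. These upper bounds use standard methods. What is new is that, over worst-case distributions, no feature model permits a further saving beyond logarithmic factors.

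### B. Threats to Validity

The hard distribution in Theorem IV.2 is generally not uniform, and the hard targets are sparse on its support.

For the uniform distribution, Theorem IV.3 is not tight at a single accuracy. With $\varepsilon$ fixed, its sample bounds agree up to a polylogarithmic factor in $t$. However, its lower bound requires error $2^{-\Theta(\sqrt{\log t})}$ for clipped targets, and error $t^{-2-o(1)}$ for unclipped ones.

Our learners search exhaustively and can be slower than the algorithm of [1]. The constant obtained in Section III is extremely small, so the lower bounds should be read asymptotically.

## VII. Related and Future Work

The earlier sample bounds closest to ours concern the full cube. Eskenazis, Ivanisvili and Streck [7] give a learning bound that specializes to $O(tn/\gamma)$ uniform samples. Haviv and Regev [6] show that exact learning of sparse Boolean functions needs $\Omega(t(n-\log t))$ uniform samples; see also Ye [14]. Their hard functions are indicators of affine subspaces, and their argument uses the geometry of the cube. Van Doornmalen et al. [13] study error in the maximum norm. For a general $D$, we know of no earlier lower bound beyond those obtained from $\operatorname{rk}D$ and $\min\{t,|D|\}$ by linear algebra.

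Theorem III.3 can be read as a statement about sums of codewords, written with entries $\pm1$. It applies to any binary linear code that contains the all-ones word and has no repeated coordinates. Zhu and Gastpar [8] determined the size of the typical sumset of two codewords for most linear codes. Our estimate is coarser, but it holds for each code and for any number of summands.

The proof draws on three sources.

- The two inverse theorems, the array, inequality (10) and the variables $Z_1,Z_2,Z_3$ come from Gowers, Green, Manners and Tao [2], [3].
- Cohen and Zakharov [4] proved an inverse theorem for moderate doubling in $\mathbb F_2^n$: a quotient by a small subspace removes almost all additive interaction between independent variables. They pass to sums and fibres to change the doubling ratio, and Step 4 of Section III-C follows that strategy. We need odd characteristic, since $+1$ and $-1$ coincide modulo 2. We also need the linear estimate $G(0)\le Ca$, which keeps the total loss over $\log t$ scales logarithmic.
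- Abbe, Sandon, Shashkov and Viazovska [5] combined the Freiman–Ruzsa theorem with a reduction to invariant subspaces for Reed–Muller codes. Step 1 of Section III-C is in the same spirit. It uses multiplication by characters, a symmetry available on every $D$.

Two questions remain. The worst-case loss in Theorem III.3 lies between $\log t/\log\log t$ and $\log^3t$, up to constants, and its true order is open. It is also open whether the lower bound of Theorem IV.3(2) holds at an error independent of $t$.

## VIII. Conclusion

For worst-case distributions on the valid configurations, the $t$-fold rank determines the measurement cost of sparse Fourier learning up to logarithmic factors. The lower bound holds for every feature model because sums of random parities attain nearly all the entropy that the ranks of subsets of $D$ allow.
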